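# Peer-Model Probing under User Choice: A Short Proof of Convergence and Bounded Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several platforms learn from one pool of users and each user picks a platform, a learner can end up fitting only its own audience. Narang, Dean, Ratliff and Fazel showed that also training on the predictions of peers repairs this. Their algorithm converges almost surely to stationary points, and these points have bounded risk on the full population. We give a short proof of both parts of this result. Convergence follows from a quadratic upper bound and a deterministic argument about path length. The risk bound follows by moving one learner slightly *away* from the best model. The only outside result we use is McDiarmid's inequality. The proof needs no density or margin assumption, and it lowers the sufficient number of probes from order $\epsilon^{-4}$ to order $\epsilon^{-2}$, where $\epsilon$ is the optimal risk.

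## 1 Introduction

In a market of competing learners, the data a model receives depend on how well it serves each user compared with its rivals. A learner that trains only on this stream may never see the users it serves badly. Narang, Dean, Ratliff and Fazel [1] proposed a remedy, Multi-learner Streaming Gradient Descent with Probing (MSGD-P), in which a learner also trains on covariates labeled by its peers.

Their main result has two parts. MSGD-P converges almost surely to the stationary points of a potential [1, Theorem 3]. At each such point, a learner with accurate peers has bounded full-population squared risk [1, Theorem 4].

Their proof of the first part follows the partition of users as it moves. It differentiates integrals over moving regions and argues that market shares are locally Lipschitz. It then applies the ODE method of stochastic approximation, followed by a Lyapunov argument on chain transitive sets. Their proof of the second part converts back and forth between pseudo-labels and hidden true labels, and uses Rademacher complexity and the contraction inequality.

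**Our Contributions.** We write the potential as an expected minimum and never study the partition. Each part of the result then rests on one property of a minimum.

1. **Convergence without an ODE.** A minimum is at most any one of its terms. Freezing the users' choices therefore bounds the potential above by a quadratic. This bound gives descent, and it also shows that the mean update stays away from zero near every non-stationary point (Theorem 1). We need no gradient formula, no continuity of the mean update and no martingale theorem.

2. **Risk without Rademacher complexity.** If no term falls by more than some amount, then neither does the minimum. This turns stationarity into an inequality about one learner's probing data, from which the rest of the market has disappeared. Concentration of two sample means then gives the risk bound (Theorem 2) and a smaller probing budget (Corollary 1).

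Appendices A and B contain the complete proofs. Appendix C concerns what "stationary" should mean when two models coincide, and the proofs do not depend on it.

## 2 Related Work

Our argument combines ideas from three areas. The model, the algorithm, the potential and the form of both theorems are due to [1].

**Learning under User Choice.** Su and Dean [2] proved convergence without probing, for distinct models and steps proportional to $1/t$. They built on the analysis of online $k$-means by Dasgupta, Mahajan and So [3]. Both papers use the upper bound obtained by freezing assignments, and we take that idea from them. Both also compute the gradient of the potential, establish its regularity and apply supermartingale convergence. We show that these further steps can be omitted.

**Nonconvex Stochastic Gradient Methods.** Bounding the second moment of a stochastic gradient by the objective is a standard device; see Khaled and Richtárik [4]. Our path-length argument is a variant of the classical excursion argument found in Bertsekas and Tsitsiklis [5]. They follow excursions of the gradient norm, which requires a Lipschitz gradient, whereas we follow excursions of the iterate from a ball. Wang, Aravena and Petra [6] use one-sided quadratic bounds for nonsmooth stochastic problems. Their basic convergence theorem assumes summable gradient variances, which single-user updates do not have.

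**Ridge Regression.** Comparing empirical and population covariance matrices is a classical route to risk bounds [7, 8]. Mourtada and Rosasco [9] give an elementary in-expectation analysis of the ordinary ridge estimator. Here the learner also fits users whose distribution depends on the probing sample through the whole market, and Lemma 2 removes that dependence. The comparison points $\theta^\star$ and $0$ are the ones used in [1].

## 3 Problem Setting

### 3.1 Users and Learners

Users $z=(x,y)$ are drawn from a distribution $\mathcal P$. There are $m$ learners, with joint parameter $\Theta=(\theta_1,\dots,\theta_m)$. The loss is one of

$$
\ell(z;\theta)=(y-x^\top\theta)^2,
\qquad
\ell(z;\theta)=-\sum_c y_c\log\operatorname{softmax}(\theta x)_c .
$$

In the second case $\theta$ is a matrix and $y$ is a probability vector. All norms are Euclidean, so matrices carry the Frobenius norm.

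**Assumption 1.** Almost surely $\|x\|\le R$ and, for the squared loss, $|y|\le Y_{\max}$.

Both losses are nonnegative. Their Hessians are $2xx^\top$ and $(\operatorname{diag}(h)-hh^\top)\otimes xx^\top$, where $h=\operatorname{softmax}(\theta x)$. Hence both are $2R^2$-smooth. On any bounded set of parameters, the losses and their gradients are bounded uniformly in the data.

### 3.2 Platform Choice and Learning Objective

User $z$ has a fixed favorite learner $\pi(z)$. The selected learner $M(z;\Theta)$ is $\pi(z)$ with probability $\tau\in[0,1]$, and otherwise is a minimizer of $j\mapsto\ell(z;\theta_j)$. Ties are broken by any measurable rule. The mean loss that users experience is

$$
f(\Theta)=\mathbb E\Big[\tau\,\ell(z;\theta_{\pi(z)})+(1-\tau)\min_j\ell(z;\theta_j)\Big].
\tag{1}
$$

This is the potential of [1], summed over users instead of over learners.

A learner is judged by its full-population risk $\mathcal R(\theta)=\mathbb E\,\ell(z;\theta)$. For the squared loss, let $\theta^\star$ minimize $\mathcal R$ and put $\epsilon=\mathcal R(\theta^\star)$.

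## 4 Analysis of Peer Probing

### 4.1 Algorithm

Fix initial models $\Theta^0$, a set $U\subseteq[m]$ of probing learners, a probing weight $p>0$ and a regularization weight $\lambda\ge0$.

*Offline phase.* Each $j\in U$ draws $n$ independent covariates $\tilde x_j^q$ from the population. It labels each covariate $x$ with $y_{\mathrm{agg},j}(x)$, the median prediction of the initial models that it consults at $x$. For classification, the label is the softmax of the coordinatewise median of their logits. Call the resulting examples $\tilde z_j^1,\dots,\tilde z_j^n$, and put

$$
\widehat L_j(\theta)=\frac1n\sum_{q=1}^n\ell(\tilde z_j^q;\theta).
$$

*Online phase.* In round $t$, a fresh user $z$ selects a learner, and each $j\in U$ draws a fresh uniform example $\tilde z_j$ from its probing set. The update is $\Theta^{t+1}=\Theta^t-\eta_t\,g(\Theta^t)$, where

$$
g_j(\Theta)=\mathbf 1\{M(z;\Theta)=j\}\,\nabla\ell(z;\theta_j)
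+p\,\mathbf 1\{j\in U\}\big(\nabla\ell(\tilde z_j;\theta_j)+\lambda\theta_j\big).
$$

As in the analysis of [1], a learner that receives both kinds of gradient adds them.

### 4.2 Convergence

With probing, the potential is the continuous, nonnegative function

$$
\widetilde f(\Theta)=f(\Theta)+p\sum_{j\in U}\Big(\widehat L_j(\theta_j)+\frac\lambda2\|\theta_j\|^2\Big).
\tag{2}
$$

**Definition 1.** A point $\Theta$ is *stationary* if $\widetilde f(\Theta+V)\le\widetilde f(\Theta)+o(\|V\|)$ as $V\to0$.

Wherever $\widetilde f$ is differentiable, this says exactly that $\nabla\widetilde f(\Theta)=0$. At a kink of the minimum in (1), it is the usual condition that zero be a supergradient.

**Assumption 2.** The steps $\eta_t\ge0$ are deterministic, with $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

**Assumption 3.** Almost surely, $\sup_t\|\Theta^t\|<\infty$.

Hold the probing sets fixed, and let $G(\Theta)=\mathbb E\,g(\Theta)$ be the mean update.

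**Lemma 1 (Frozen choices).** Let Assumption 1 hold and put $\beta=2R^2(1+p)+p\lambda$. For all $\Theta$ and $V$,

$$
\widetilde f(\Theta+V)\le\widetilde f(\Theta)+\langle G(\Theta),V\rangle+\frac\beta2\|V\|^2,
\tag{3}
$$

$$
\mathbb E\|g(\Theta)\|^2\le2\beta\,\widetilde f(\Theta).
\tag{4}
$$

**Theorem 1 (Convergence).** Let Assumptions 1 and 2 hold, with either loss. Almost surely, every accumulation point of the MSGD-P iterates is stationary. If Assumption 3 also holds, the iterates converge almost surely to the set of stationary points.

Narang et al. treat $\widetilde f$ as differentiable everywhere. For differentiable $\widetilde f$, the limit set above is $\{\nabla\widetilde f=0\}$, which is the conclusion of [1, Theorem 3]. Taking $U=\emptyset$ gives [1, Theorem 1]. We do not use their assumptions of a continuous density, a margin condition, a compact stationary set or accurate probing.

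Under their assumptions the gradient exists whenever the models are distinct. Appendix C shows that the iterates can converge to a point where two models coincide and there is no gradient. A convention such as Definition 1 is therefore necessary at such points.

### 4.3 Performance Guarantees

We now take the squared loss and $\lambda>0$, and fix a probing learner $i\in U$.

**Assumption 4 (Accurate probing).** $\mathbb E\,(y_{\mathrm{agg},i}(x)-y)^2\le B$.

Let $M_0$ be the largest norm of an initial model that learner $i$ consults, so that $|y_{\mathrm{agg},i}(x)|\le RM_0$. Write $\Sigma=\mathbb E\,xx^\top$ and $\widehat\Sigma=\frac1n\sum_q\tilde x_i^q(\tilde x_i^q)^\top$. The next lemma is deterministic, and it is our only use of stationarity.

**Lemma 2 (Moving away from a comparator).** Let Assumption 1 hold and let $\Theta$ be stationary. For every $v$, the vector $u=\theta_i-v$ satisfies

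$$
u^\top\widehat\Sigma u+\frac\lambda2\|u\|^2
\le\frac{\mathcal R(v)}p+\widehat L_i(v)+\frac\lambda2\|v\|^2 .
\tag{5}
$$

For $v=\theta^\star$, the first term on the left is the empirical counterpart of the excess risk $u^\top\Sigma u$. To state the resulting bound, fix $\kappa\in(0,1)$ and put

$$
\delta=\frac{1+\sqrt{2\log(2/\kappa)}}{\sqrt n},\qquad
b=R^2(M_0+\|\theta^\star\|)^2,\qquad
B_\theta=\sqrt{\frac{2(Y_{\max}^2+pR^2M_0^2)}{\lambda p}} .
$$

**Theorem 2 (Full-population risk).** Let Assumptions 1 and 4 hold. With probability at least $1-\kappa$ over the probing sample, every stationary point $\Theta$ satisfies

$$
\mathcal R(\theta_i)\le\Big(3+\frac1p\Big)\epsilon+2B+\frac\lambda2\|\theta^\star\|^2
+b\delta+\Big(R^2\delta-\frac\lambda2\Big)_+\big(B_\theta+\|\theta^\star\|\big)^2 .
\tag{6}
$$

On the same event, with $C_{\rm gen}=R^2(Y_{\max}^2+b)$ and an absolute implied constant,

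$$
\mathcal R(\theta_i)=O\!\left(\frac{p+1}p\,\epsilon+B+\lambda\|\theta^\star\|^2
+\frac{(p+1)\,C_{\rm gen}}{p\lambda}\sqrt{\frac{\log(2/\kappa)}n}\right).
\tag{7}
$$

Bound (7) is [1, Theorem 4], whose $O(\cdot)$ notation abbreviates $\log(2/\kappa)$ to $\log(1/\kappa)$. The explicit bound behind that theorem has leading terms $(4+2/p)\epsilon+6B+\lambda\|\theta^\star\|^2$. Those of (6) are smaller, and its sampling terms sum to at most twice theirs.

Under Assumptions 1–4, the two theorems and the continuity of $\mathcal R$ show that $\limsup_t\mathcal R(\theta_i^t)$ obeys (6) and (7) with probability at least $1-\kappa$.

The last term of (6) vanishes once the regularizer dominates the sampling error. This reduces the probing budget.

**Corollary 1.** In Theorem 2, suppose that $\epsilon>0$ and $\theta^\star\ne0$, and take $\lambda=\epsilon/\|\theta^\star\|^2$. If $n\ge32\,b^2\epsilon^{-2}\log(2/\kappa)$, then with probability at least $1-\kappa$ every stationary point satisfies

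$$
\mathcal R(\theta_i)\le\Big(4+\frac1p\Big)\epsilon+2B .
$$

The budget in [1, Corollary 1] has order $\epsilon^{-4}$ and grows as $p\to0$. The budget here does not depend on $p$.

## 5 Discussion

The guarantees for peer probing follow from two one-sided estimates on an expected minimum. Neither estimate asks how many users switch platforms when a model changes, so no regularity of the user distribution is needed.

**Other Losses.** The proof of Theorem 1 does not use convexity. It applies to any nonnegative, uniformly smooth loss whose values and gradients are bounded on bounded parameter sets. Theorem 2 uses the quadratic form of the squared loss.

**Other Results on Probing.** The paper [1] also gives an example of failure without probing, sufficient conditions for Assumption 4, and a cross-entropy risk bound in an appendix. These are separate statements, which we neither use nor reprove.

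## A Convergence of MSGD-P

Throughout this appendix we condition on the probing sets.

**Proof of Lemma 1.** Draw one round's data, and let $M=M(z;\Theta)$ be the choice made at $\Theta$. With this choice held fixed, define

$$
H(\Theta')=\ell(z;\theta'_M)+p\sum_{j\in U}\Big(\ell(\tilde z_j;\theta'_j)+\frac\lambda2\|\theta'_j\|^2\Big).
$$

This function is nonnegative and $\beta$-smooth, and $\nabla H(\Theta)=g(\Theta)$. Hence

$$
0\le H(\Theta+V)\le H(\Theta)+\langle g(\Theta),V\rangle+\frac\beta2\|V\|^2 .
$$

We have $\mathbb E H(\Theta)=\widetilde f(\Theta)$. For fixed $V$ we also have $\mathbb E H(\Theta+V)\ge\widetilde f(\Theta+V)$, because the minimum in (1) is at most the loss of the frozen choice. Taking expectations gives (3). Taking $V=-g(\Theta)/\beta$ instead gives $\|g(\Theta)\|^2\le2\beta H(\Theta)$, whose expectation is (4). ∎

**Proof of Theorem 1.**

*Descent.* Put $F_t=\mathbb E\,\widetilde f(\Theta^t)$. This is finite, since for each $t$ the iterate lies in a deterministic bounded set. Apply (3) with $V=-\eta_t\,g(\Theta^t)$, take expectations, and use (4):

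$$
F_{t+1}\le(1+\beta^2\eta_t^2)\,F_t-\eta_t\,\mathbb E\|G(\Theta^t)\|^2 .
$$

Dropping the last term shows that $F_t\le F_0\exp(\beta^2\sum_k\eta_k^2)$ for all $t$. Summing the inequality and using $F_t\ge0$ then gives $\sum_t\eta_t\,\mathbb E\|G(\Theta^t)\|^2<\infty$. So, almost surely,

$$
\sum_t\eta_t\|G(\Theta^t)\|^2<\infty .
\tag{8}
$$

Fix a path on which (8) holds, and let $\bar\Theta$ be any non-stationary point.

*The mean update near $\bar\Theta$.* There are $c,r>0$ such that $\|G\|\ge c$ on the ball $N$ of radius $2r$ about $\bar\Theta$. Otherwise $G$ would tend to zero along some sequence converging to $\bar\Theta$. Passing to the limit in (3) would then give $\widetilde f(\bar\Theta+V)\le\widetilde f(\bar\Theta)+\frac\beta2\|V\|^2$ for all $V$, making $\bar\Theta$ stationary.

*Path length.* By (8), $\sum_{t:\,\Theta^t\in N}\eta_t<\infty$. Since $\sum_t\eta_t=\infty$, the path is outside $N$ infinitely often. Let $K$ bound $\|g\|$ on $N$. If $\|\Theta^k-\bar\Theta\|\le r$, the path must afterwards cover distance at least $r$ to leave $N$, using steps that start in $N$. Therefore

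$$
r\le K\sum_{t\ge k:\ \Theta^t\in N}\eta_t .
$$

The right side tends to zero as $k\to\infty$, so this holds for only finitely many $k$. Thus $\bar\Theta$ is not an accumulation point.

This proves the first claim. The second follows because a bounded sequence converges to its set of accumulation points. ∎

## B Squared Loss: The Risk Bound

**Proof of Lemma 2.** Write $\theta=\theta_i$. For vectors $a,a'$ and $s>0$, expanding the square gives

$$
\|a+s(a-a')\|^2-\|a\|^2\ \ge\ 2s\langle a,a-a'\rangle\ \ge\ s\big(\|a-a'\|^2-\|a'\|^2\big).
$$

Apply this to $(a,a')=(x^\top\theta-y,\ x^\top v-y)$ and to $(a,a')=(\theta,v)$:

$$
\ell(z;\theta+su)-\ell(z;\theta)\ge s\big((x^\top u)^2-\ell(z;v)\big),
\qquad
\|\theta+su\|^2-\|\theta\|^2\ge s\big(\|u\|^2-\|v\|^2\big).
$$

Now move learner $i$ to $\theta+su$ and leave the others in place. For each user $z$, none of the $m$ losses falls by more than $s\,\ell(z;v)$, so neither does their minimum. By (1), $f$ falls by at most $s\mathcal R(v)$. By (2), the change in $\widetilde f$ is at least

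$$
s\Big[-\mathcal R(v)+p\big(u^\top\widehat\Sigma u-\widehat L_i(v)\big)+\frac{p\lambda}2\big(\|u\|^2-\|v\|^2\big)\Big].
$$

Stationarity says that this change is at most $o(s)$. The bracket is therefore nonpositive, which is (5). ∎

**Proof of Theorem 2.**

*Two sample means.* We have $\|xx^\top\|\le R^2$. Each loss $\ell(\tilde z_i^q;\theta^\star)$ lies in $[0,b]$, and its mean is

$$
\mathbb E\big(y_{\mathrm{agg},i}(x)-x^\top\theta^\star\big)^2
\le2\,\mathbb E\big(y_{\mathrm{agg},i}(x)-y\big)^2+2\,\mathbb E\big(y-x^\top\theta^\star\big)^2
\le2B+2\epsilon .
$$

Two applications of Lemma 3 below show that, with probability at least $1-\kappa$,

$$
\|\widehat\Sigma-\Sigma\|\le R^2\delta,
\qquad
\widehat L_i(\theta^\star)\le2B+2\epsilon+b\delta .
\tag{9}
$$

We work on this event, which does not depend on the stationary point.

*Bound (6).* Put $u=\theta_i-\theta^\star$. Lemma 2 with $v=\theta^\star$ and (9) give

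$$
u^\top\widehat\Sigma u+\frac\lambda2\|u\|^2\le A:=\Big(2+\frac1p\Big)\epsilon+2B+\frac\lambda2\|\theta^\star\|^2+b\delta .
\tag{10}
$$

Since $\theta^\star$ minimizes the quadratic $\mathcal R$,

$$
\mathcal R(\theta_i)=\epsilon+u^\top\Sigma u
\le\epsilon+u^\top\widehat\Sigma u+R^2\delta\|u\|^2
\le\epsilon+A+\Big(R^2\delta-\frac\lambda2\Big)\|u\|^2 .
$$

Lemma 2 with $v=0$ gives $\frac\lambda2\|\theta_i\|^2\le Y_{\max}^2/p+R^2M_0^2$. Hence $\|u\|\le B_\theta+\|\theta^\star\|$, and (6) follows.

*Bound (7).* Note that $\delta^2\le8\log(2/\kappa)/n$. If $\lambda\le R^2$, the last two terms of (6) sum to at most

$$
(3b+2R^2B_\theta^2)\,\delta\le\frac{7(p+1)\,C_{\rm gen}}{p\lambda}\,\delta .
$$

If $\lambda>R^2$, then (10) gives directly

$$
\mathcal R(\theta_i)-\epsilon\le R^2\|u\|^2\le\frac{2R^2A}\lambda\le2(A-b\delta)+\frac{2C_{\rm gen}}\lambda\,\delta .
$$

In both cases (7) follows. ∎

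**Proof of Corollary 1.** The condition on $n$ gives $b\delta\le\epsilon/2$. Since $R^2\|\theta^\star\|^2\le b$, it also gives $R^2\delta\le\lambda/2$. Substitute both inequalities into (6). ∎

The remaining lemma is standard; see [11, Chapter 4].

**Lemma 3.** Let $W_1,\dots,W_n$ be i.i.d. vectors in a Euclidean space with $\|W_q\|\le c$. With probability at least $1-\kappa/2$,

$$
D:=\Big\|\frac1n\sum_qW_q-\mathbb EW_1\Big\|\le c\,\delta .
$$

*Proof.* Independence gives $\mathbb ED^2\le c^2/n$, so $\mathbb ED\le c/\sqrt n$. McDiarmid's inequality [10] states that if a function of $n$ independent variables changes by at most $\gamma$ when any one variable is changed, then it exceeds its mean by more than $t$ with probability at most $\exp(-2t^2/(n\gamma^2))$. Apply it to $D$ with $\gamma=2c/n$ and $t=c\sqrt{2\log(2/\kappa)/n}$. ∎

## C Stationarity when Models Coincide

This appendix compares Definition 1 with the formulation in [1].

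**The margin assumption.** Assumption 3 of [1] requires that, for $\theta\ne\theta'$ and all small $\gamma$, the set $\{z:|\ell(z;\theta)-\ell(z;\theta')|<\gamma\}$ have volume at most $\gamma$. Together with a density, this gives ties between distinct models probability zero. If the models in $\Theta$ are distinct, the integrand in (1) is then differentiable at $\Theta$ for almost every $z$. By dominated convergence $\widetilde f$ is differentiable there, and Definition 1 reads $\nabla\widetilde f(\Theta)=0$.

Read literally, the margin assumption is never satisfied together with a continuous density.

- For cross-entropy, adding one vector to every row of $\theta$ changes no loss.
- For the squared loss, choose $\theta$ so that the hyperplane $y=x^\top\theta$ meets a ball on which the density is positive. We have $|\ell(z;\theta+v)-\ell(z;\theta-v)|\le4R\|v\|\,|y-x^\top\theta|$. For this pair and small $\gamma$, the volume is thus at least $c\gamma/\|v\|$, with $c>0$ independent of $v$. This exceeds $\gamma$ when $v$ is small.

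It is natural to identify parameters that define the same model and to allow volume $C(\theta,\theta')\,\gamma$. The differentiability argument above is unchanged. The following example meets this relaxed assumption, yet its iterates can converge to a kink.

**Example 1.** Take the squared loss in one dimension, with $m=2$, $U=\emptyset$ and $\tau=\frac12$. Let $y=wx$, where $x\in[\frac12,1]$ and $w$ are independent with continuous densities, and $w$ is symmetric with $1\le|w|\le2$. Users with $w>0$ favor learner 1, and the others favor learner 2. Start at $\Theta^0=(-\frac12,\frac12)$, with $\eta_t=a/(t+1)$ and $0<a\le\frac14$.

Each update is a convex combination of a parameter and $w$, so the iterates stay in $[-2,2]^2$. Put $\sigma=\mathbb Ex^2$. On the square $(-1,1)^2$, formula (1) becomes

$$
f(\Theta)=\sigma\Big(\mathbb Ew^2+\tfrac12\|\Theta\|^2-(\theta_1-\theta_2)_+\,\mathbb E|w|\Big).
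$$

Since $\mathbb E|w|\ge1$, there is no point of this square at which $\nabla f$ exists and vanishes.

The set $\{\nabla f=0\}$ is compact, as [1] requires. It is bounded because its coordinates are weighted means of $w$. It is closed off the diagonal, where $\nabla f$ is continuous. Finally, $\partial_1f+\partial_2f\to2\sigma\theta$ as $\Theta\to(\theta,\theta)$. So its only possible limit point on the diagonal is the origin, which the formula above excludes.

While $-1<\theta_1^t<\theta_2^t<1$, each user's favorite learner and best learner differ. Each user therefore selects each learner with probability $\frac12$, and the conditional mean of $\Theta^{t+1}$ is $(1-\sigma\eta_t)\Theta^t$. Put $\rho_t=\prod_{k<t}(1-\sigma\eta_k)$. Then $\rho_t\to0$ and $\rho_t\ge c(t+1)^{-1/4}$ for an absolute constant $c>0$.

Stop the process $\Theta^t/\rho_t$ when its distance from $\Theta^0$ first reaches $\frac14$. The stopped process is a martingale with increments $O(a(t+1)^{-3/4})$, whose squares sum to $O(a^2)$. By Doob's maximal inequality, it ever stops with probability $O(a^2)$. For small $a$, the iterates therefore converge with probability at least $\frac12$ to the origin. The origin is stationary in the sense of Definition 1, but it lies at distance at least $1$ from $\{\nabla f=0\}$.
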